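# Limits of Learnable Scheduling on Parallel Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Shenker proposed the serially unoverwhelmed set as a solution concept for asynchronous learners, and showed that it gives a unique outcome under fair queueing on one link. We ask how far this extends when $n$ users with concave utilities divide their traffic among $m$ parallel links. For $m\ge2$, the only work-conserving disciplines with this property, among those that are locally Lipschitz and monotone in a user's own rates, are the strict priority orders. If idling and arbitrary messages are allowed, an anonymous rule implementable in the serially unoverwhelmed set can guarantee only an $O(1/\min\{n,m\})$ fraction of the optimal surplus. For $m\ge n$, a static partition of the links is therefore optimal among such rules, up to a constant. For quadratic congestion, we construct a discipline that gives up both anonymity and work conservation and guarantees a $\Theta(1/\log n)$ fraction. No strategyproof rule improves on this order.

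## 1 Introduction

A network designer chooses how packets are scheduled, but not how hosts adapt to the service they receive. Friedman and Shenker (1998) argue that hosts who see only their own payoffs, and who update at very different speeds, cannot be expected to reach a Nash equilibrium. They can only be expected to discard an action that is *overwhelmed*, meaning that its best payoff is below the worst payoff of some other action. Repeated deletion of such actions leaves the serially unoverwhelmed set $O^\infty$.

This set is usually large, which makes their main positive result striking. On one link governed by fair queueing (the serial mechanism), $O^\infty$ determines the outcome. Fair queueing also treats users alike and never idles the link. With quadratic congestion it guarantees a $\Theta(1/\log n)$ fraction of the optimal surplus (Moulin 2008), whereas reserving a fixed slice for each user guarantees $1/n$.

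Hosts often have more than one path, however. Suppose two users share two links, and a load $x$ on a link creates congestion $x^2/2$. Under fair queueing on each link, the user with the smaller rate $y$ bears $y^2$ and the other bears the rest. Each user values a unit of rate at 4 on her favorite link and at 2 on the other, and their favorites differ. In equilibrium each sends 3 on her favorite link and 1 on the other, for a payoff of 6. If both drop their second link, each gets 7.5. No action can guarantee more than 6 against the equilibrium action, so dropping the second link is never overwhelmed. Two solvable games have combined into a prisoner's dilemma.

We ask whether a better scheduler can repair this, and at what cost. There are three main results.

First, in Section 3, we classify the work-conserving disciplines that remain solvable on two or more links. Assuming local Lipschitz continuity and monotonicity in a user's own rates, they are the strict priority orders, with the same order on every link. This holds even though the scheduler may coordinate the links arbitrarily.

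Second, in Section 4, we let the designer waste capacity and use any message space, subject to the usual queueing constraints. An anonymous rule that is implementable in $O^\infty$ for all concave utilities guarantees only $O(1/\min\{n,m\})$ of the optimal surplus. When $m\ge n$, statistical multiplexing thus improves the worst-case guarantee of fixed slices by at most a constant factor. The same bound holds for continuous rules on linear utilities. On that domain, with quadratic congestion, an anonymous dominant strategy mechanism achieves $\Omega(1/\log n)$, so the loss is due to the solution concept.

Third, in Section 5, we show that for quadratic congestion the one-link guarantee can be recovered on any number of links. The discipline is a priority order with a logarithmic added delay, and its guarantee is optimal up to a constant.

## 2 Congestion Games on Several Links

### 2.1 Model

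There are $n\ge2$ users and $m$ links. User $i$ receives a bundle $z_i=(r_i,c_i)$, where $r_i\in\mathbb R_+^m$ lists her rates and $c_i\ge0$ is her total congestion.

A load $x$ on a link creates congestion $f(x)$. The function $f:[0,\infty)\to[0,\infty]$ is continuous and nondecreasing, with $f(0)=0$ and $f(x)/x\to\infty$. It is finite exactly on $[0,\mu)$, where $0<\mu\le\infty$, and it is continuously differentiable and strictly convex there. Examples are the quadratic $f(x)=x^2/2$ and the M/M/1 queue $f(x)=x/(1-x)$. Write
$$\Phi(X)=\sum_{l=1}^m f(X_l),\qquad g(p)=\max_{x\ge0}\,[px-f(x)].$$

An *allocation* is a list of bundles with finite congestions such that
$$\sum_{i\in S}c_i\ \ge\ \Phi\Big(\sum_{i\in S}r_i\Big)\qquad\text{for every set } S \text{ of users.}\tag{1}$$
These are the standard constraints (Coffman and Mitrani 1980, Shenker 1995): no group does better than it would with the network to itself. The allocation is *work-conserving* if (1) is an equality for the set of all users.

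Let $\mathcal U$ be the set of continuous concave utilities $U(x,c)$ that are nondecreasing in $x$ and strictly decreasing in $c$. A user may thus have no use for some links. Infinite congestion has utility $-\infty$. A utility is *quasilinear* if it equals $v(x)-c$ with $v(0)=0$, and *linear* if $v$ is also linear. Let $\mathcal L$ be the set of linear utilities.

A *rule* (social choice function) $F$ on $\mathcal D\subseteq\mathcal U$ assigns an allocation to each profile in $\mathcal D^n$. It is *anonymous* if permuting the utilities permutes the bundles. For a quasilinear profile $U$, the *surplus* of $z$ is $\sum_iU_i(z_i)$, and $\mathrm{OPT}(U)$ is its maximum over allocations.

**Definition 1** *The efficiency $\mathrm{eff}(F)$ is the infimum of $\sum_iU_i(F_i(U))/\mathrm{OPT}(U)$ over the quasilinear profiles in the domain of $F$ with $\mathrm{OPT}(U)>0$.*

### 2.2 Implementation

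Consider a game with action sets $A_i$ and payoffs $G_i$. Relative to a product set $B$, action $b_i$ *overwhelms* $a_i$ if $G_i(b_i,b_{-i})>G_i(a_i,a_{-i})$ for all $a_{-i},b_{-i}\in B_{-i}$. Let $O(B)$ be the product of the sets of unoverwhelmed actions.

The operator $O$ is monotone. Iterating it from $A$ until it stops, transfinitely if necessary, gives $O^\infty$. Thus $O(O^\infty)=O^\infty$, and $O^\infty$ contains every $B$ with $B\subseteq O(B)$. All Nash equilibria below are pure.

**Definition 2** *A mechanism O-implements $F$ if, at every profile $U$ in the domain, $O^\infty$ is nonempty and each of its points has outcome $F(U)$.*

A *discipline* is a mechanism in which users choose rates $r$ and receive congestions $C(r)\in[0,\infty]^n$ satisfying (1). It is *O-solvable* if it O-implements some rule on $\mathcal U$. As implementation requires, this asks for a unique allocation and not merely a unique payoff vector.

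Our impossibility results rest on the following test for membership in $O^\infty$.

**Lemma 1** *Let $\mathcal A$ be a set of action profiles and let $\theta_1,\dots,\theta_n$ be numbers. Suppose that for every $i$:*

1. *some $a\in\mathcal A$ has $G_i(b_i,a_{-i})\le\theta_i$ for all $b_i$;*
2. *for every $a\in\mathcal A$, either $a_i$ is a best reply to $a_{-i}$ or $G_i(a)\ge\theta_i$.*

*Then $\mathcal A\subseteq O^\infty$. In particular, $O^\infty$ contains every Nash equilibrium.*

Proof: Let $B$ be the product of the projections of $\mathcal A$. A best reply to a point of $B_{-i}$ is not overwhelmed. Neither is an action that can yield at least $\theta_i$, since every action can yield at most $\theta_i$. Hence $B\subseteq O(B)$. □

**Lemma 2** *Let $F$ be O-implementable on $\mathcal D$.*

*(a) Let $U\in\mathcal D^n$ and $\mathcal V\subseteq\mathcal D^n$. Suppose that for each $i$ some $V\in\mathcal V$ has $V_i=U_i$ and $U_i(F_i(V))\le\theta_i$. Suppose also that $U_i(F_i(V))\ge\theta_i$ whenever $V\in\mathcal V$ and $V_i\ne U_i$. Then $F(V)=F(U)$ for all $V\in\mathcal V$.*

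*(b) $F$ is strictly strategyproof: a unilateral misreport that does not lower the user's utility leaves the whole allocation unchanged.*

*(c) If $F$ is anonymous, it is envy-free: $V_i(F_i(V))\ge V_i(F_j(V))$ for all $V,i,j$.*

Proof: At any profile $V$, every $a\in O^\infty$ is a Nash equilibrium. Indeed, a profitable deviation $b_i$ changes the outcome, so it lies outside $O_i^\infty$ and is overwhelmed by some $b_i'$. The payoff of $a_i$ is constant on $O^\infty_{-i}$, so $b_i'$ would overwhelm $a_i$ too.

(a) Choose such an equilibrium for each $V\in\mathcal V$, and apply Lemma 1 to these action profiles in the game with utilities $U$.

(b) Apply (a) to the true and the misreported profiles, with $\theta_i=U_i(F_i(U))$.

(c) Let $z=F(V)$ and suppose $V_i(z_j)>V_i(z_i)$. Form $V'$ by exchanging $V_i$ and $V_j$, and form $U$ by giving both users the utility $V_i$. By anonymity, (a) applies to $\{V,V'\}$ with $\theta_i=\theta_j=V_i(z_i)$ and $\theta_k=V_k(z_k)$ for the other users. So $F(V)=F(V')$. This gives $z_i=z_j$, a contradiction. □

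### 2.3 Examples

*Strict priority* in the order $1,\dots,n$ is the discipline
$$C_i(r)=\Phi(r_1+\dots+r_i)-\Phi(r_1+\dots+r_{i-1}),$$
read as $\infty$ when the first term is infinite. The *static partition* is $C_i(r)=\Phi(nr_i)/n$. Both satisfy (1) by convexity.

Both are O-solvable, for a reason we will use again. In each, $C_i$ depends only on $r_1,\dots,r_i$. When the earlier users have finite congestion, $C_i$ is continuous and superlinear in $r_i$, vanishes at $r_i=0$, and is strictly convex where finite. Every utility in $\mathcal U$ then has a unique best reply. Round $i$ of deletion leaves user $i$ only this reply, and the resulting profile survives because it is a Nash equilibrium.

## 3 Work-Conserving Disciplines

Let $D$ be the set of rate profiles at which every link has load below $\mu$. A discipline is *work-conserving* if $\sum_iC_i(r)=\Phi(\sum_ir_i)$ on $D$. Together with (1), this forces $C_i(r)=0$ when $r\in D$ and $r_i=0$.

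**Definition 3** *A discipline is regular if it is finite and locally Lipschitz on $D$ and each $C_i$ is nondecreasing in $r_i$.*

First-come-first-served, priority and fair queueing are regular, as is any choice among them link by link.

**Theorem 1** *Let $m\ge2$ and let $C$ be regular and work-conserving. Suppose that either*

*(i) at every quasilinear profile, $O^\infty$ contains at most one point of $D$; or*

*(ii) at every profile in $\mathcal U^n$, at most one Nash equilibrium lies in $D$.*

*Then $C$ agrees on $D$ with strict priority for one fixed order of the users.*

The proof shows that at each rate profile some user is "last", in that she bears the full marginal congestion of her traffic. Ties for last place have codimension at least $m$. On one link such ties can separate the regions where different users are last, as they do under fair queueing. On two links they cannot.

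We use three facts from dimension theory (Hurewicz and Wallman 1941, Chapters III and IV):

- A space that embeds in $\mathbb R^d$ has dimension at most $d$.
- A finite union of closed subsets of $\mathbb R^N$, each of dimension at most $d$, has dimension at most $d$.
- A subset of $\mathbb R^N$ of dimension at most $N-2$ has a connected and dense complement.

Proof: Fix $\bar r\in D$ with positive coordinates. Let $K_i=\{x:0\le x\le\bar r_i\}$ and $K=\prod_iK_i$. Then $C$ is Lipschitz on $K$.

Every utility below is understood to be evaluated at $(x\wedge\bar r_i,c)$, where $\wedge$ is the coordinatewise minimum. Since $C_i$ is nondecreasing in $r_i$, no action is better than its truncation. So best replies to profiles in $K$ need only be checked within $K_i$.

To *pin* user $k$ at $r_k\in K_k$, give her the utility $\Lambda\sum_l\min\{x_l,r_{kl}\}-c$, with $\Lambda$ larger than the Lipschitz constant for the $\ell_1$ norm. Then $r_k$ is a best reply to all of $K_{-k}$. By Lemma 1, either hypothesis implies:

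(∗) No quasilinear profile has two Nash equilibria in $K$.

*Step 1: $C_i$ is convex in $r_i$ on $K$.* Fix $r_{-i}$, let $h=C_i(\cdot,r_{-i})$, and let $\hat h$ be its convex envelope on $K_i$. The envelope is nondecreasing, because a convex combination representing $y$ can be scaled down coordinatewise to represent any $x\le y$.

At an interior point $x$, the envelope therefore has a subgradient $p\ge0$. Write $x=\sum\lambda_ky_k$ with $\lambda_k>0$, $\sum\lambda_k=1$ and $\hat h(x)=\sum\lambda_kh(y_k)$. Every $y_k$ maximizes $p\cdot y-h(y)$. Give user $i$ the utility $p\cdot y-c$ and pin the others. By (∗), all the $y_k$ coincide, so $h(x)=\hat h(x)$. Continuity extends convexity to the boundary.

*Step 2: some user is last.* Let $L_i$ be the set of $r\in K$ at which $\nabla\Phi(\sum_jr_j)$ is a subgradient of $C_i(\cdot,r_{-i})$ on $K_i$. These sets are compact. We claim that they cover $K$. By Rademacher's theorem, it suffices to treat an interior point $r$ at which $C$ is differentiable.

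Suppose $r$ lies in no $L_i$. For $i\ne j$, draw an arc $i\to j$ if $\nabla_{r_i}C_j(r)\ne0$. Work conservation implies that every user has an outgoing arc. Let $S$ be a shortest directed cycle. It has no arcs between its members other than its own. For $j\in S$, let $j^-$ and $j^+$ be her predecessor and successor, and put $d_j=\nabla_{r_j}C_{j^+}(r)$. Put $d_j=0$ off $S$.

Let $r'=r+\epsilon d$, and let $z$ and $z'$ be the allocations at $r$ and $r'$. For $j\in S$, let $p_j=\nabla_{r_j}C_j(r)$ and let $p_j'$ be a subgradient of $C_j(\cdot,r'_{-j})$ at $r'_j$. Both are nonnegative. As $\epsilon\to0$, the vectors $p'_j$ stay bounded and all their limit points are subgradients at $r$, so $p_j'\to p_j$. Also
$$C_j(r')-C_j(r)=\epsilon\,p_j\cdot d_j+\epsilon\|d_{j^-}\|^2+o(\epsilon).$$
Define $\ell_j(x,c)=p_j\cdot x-c$ and $\ell_j'(x,c)=p_j'\cdot x-c$. For small $\epsilon>0$ and all $j\in S$,
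$$\gamma_j:=\ell'_j(z_j)-\ell_j'(z_j')=\epsilon\|d_{j^-}\|^2+o(\epsilon)>0.$$

Pin the users outside $S$. Under (i), give each $j\in S$ the utility $\ell_j'$. Then $r'$ is a Nash equilibrium, and everyone in $S$ prefers $r$. Lemma 1, with the payoffs at $r'$ as thresholds, puts both profiles in $O^\infty$. This contradicts (i).

Under (ii), give each $j\in S$ the utility
$$\min\{\ell_j'-\ell'_j(z_j'),\ \ \gamma_j+\kappa(\ell_j-\ell_j(z_j))\},$$
where $\kappa>0$ is small enough that the second term is nonnegative at $z'_j$. Against $r_{-j}$ the second term is at most $\gamma_j$, and $z_j$ has utility $\gamma_j$. Against $r'_{-j}$ the first term is at most $0$, and $z_j'$ has utility $0$. So $r$ and $r'$ are both equilibria, contradicting (ii).

*Step 3: one user is always last.* For $i\ne j$, the map
$$r\mapsto\big(r_i+r_j,\ (r_k)_{k\ne i,j}\big)\in\mathbb R^{(n-1)m}$$
is injective on $L_i\cap L_j$. To see this, note that two points with the same image have the same $p=\nabla\Phi(\sum_kr_k)$. Both are equilibria when $i$ and $j$ have utility $p\cdot x-c$ and the others are pinned. By (∗) they coincide.

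A continuous injection on a compact set is an embedding. Hence $Z=\bigcup_{i\ne j}(L_i\cap L_j)$ has dimension at most $(n-1)m\le nm-2$. The interior of $K$ is homeomorphic to $\mathbb R^{nm}$, so $(\operatorname{int}K)\setminus Z$ is connected and dense in $K$. The sets $L_i$ partition it into finitely many relatively closed parts. One of them therefore contains it, and so equals $K$. Say $L_n=K$.

*Step 4: induction.* Integrating the subgradient along the segment from $0$ to $r_n$ gives
$$C_n(r)=\Phi\Big(\sum_{j\le n}r_j\Big)-\Phi\Big(\sum_{j<n}r_j\Big).$$
Thus $\sum_{j<n}C_j(r)=\Phi(\sum_{j<n}r_j)$. Pin user $n$ at any $r_n$. The preceding steps now apply to the remaining users, and by induction they face strict priority in some order. The case of one user is immediate.

By strict convexity, different orders give different functions on every neighborhood of the origin in the orthant. So the sets of $r_n$ that produce the different orders are disjoint and closed. Since $K_n$ is connected, the order does not depend on $r_n$. Finally, the boxes $K$ cover $D$, and any two share a neighborhood of the origin, so all have the same order. □

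**Corollary 1** *For $m\ge2$, no regular work-conserving discipline O-implements an anonymous rule on $\mathcal U$. If such a discipline is O-solvable, its efficiency is at most $1/n$ for quadratic congestion and is $0$ for M/M/1 congestion.*

Proof: By Theorem 1 the discipline is strict priority on $D$. Number the users in that order. If all have the same linear utility, with a large value for link 1 only, then only user 1 sends. So the rule is not anonymous.

For quadratic $f$, let user $i$ value only link 1, at $i$ per unit. Each user sends one unit and gains $1/2$, while $\mathrm{OPT}=n^2/2$.

For M/M/1, let users 1 and 2 value link 1 at $p$ and $p^2$, with all other values zero. User 1 sends $1-p^{-1/2}$, so the surplus is at most $p+p^{3/2}$. The optimum is $(p-1)^2$. Let $p\to\infty$. □

## 4 Anonymous Mechanisms

We now drop work conservation and regularity, and allow any messages.

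### 4.1 The Bound

**Theorem 2** *Let $F$ be anonymous and O-implementable. Suppose that either its domain is $\mathcal U$, or its domain is $\mathcal L$ and it is continuous in the users' coefficients. Let $k=\min\{n,m\}\ge2$. Then for every $w>2f'(0)$,*
$$\mathrm{eff}(F)\le\frac{6\,g(2w)}{k\,g(w/2)}.$$
*In particular, $\mathrm{eff}(F)\le96/k$ for quadratic congestion and $\mathrm{eff}(F)\le24/k$ for M/M/1 congestion.*

We start from a profile in which $k$ users want $k$ different links. To punish user $i$, the others claim to want her link, but each goes only as far as she can afford. If every user can be punished in this way, Lemma 2 shows that all of them do badly at the original profile. If some user cannot be punished, envy-freeness forces the rule to be inefficient at the profile where the attempt is made.

For $j\le k$ define
$$U_j(x,c)=wx_j-c,\qquad J_j(x,c)=2wx_j-c.$$
Users $j>k$ have utility $U_j=-c$ throughout. Given $i\le k$ and numbers $t_j\in[0,1]$, let $V(i,t)$ be the profile in which user $i$ has $U_i$ and each other $j\le k$ has $(1-t_j)J_i+t_jU_j$.

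**Lemma 3** *Under the hypotheses of Theorem 2, for every $i\le k$ and $\theta,\eta>0$ there is a $t$ such that $z=F(V(i,t))$ satisfies, for all $j\le k$ with $j\ne i$,*
$$U_j(z_j)\ge\theta\ \text{ if } t_j<1,\qquad U_j(z_j)\le\theta+\eta\ \text{ if } t_j>0.\tag{2}$$

Proof: Suppose first that $F$ is continuous. Send each $t_j$ to the point of $[0,1]$ nearest to $t_j+\theta-U_j(F_j(V(i,t)))$. A Brouwer fixed point of this map satisfies (2).

Now suppose the domain is $\mathcal U$. Choose $0<\kappa\le1/2$ with $\kappa g(4w)\le\eta/2$, and put
$$W_j=\min\{U_j-\theta-\eta/2,\ \kappa J_i\}\in\mathcal U.$$
Start from the profile in which user $i$ has $U_i$ and each other $j\le k$ has $W_j$. We replace the $W_j$ by linear utilities, one at a time, without changing the allocation.

Fix $j$ and the current utilities of the others. Call $(1-s)J_i+sU_j$ *type $s$*. Let $\alpha(s)$ and $\beta(s)$ be the values of $J_i$ and $U_j$ at the bundle that $j$ gets by reporting type $s$. For $s<s'$, strategyproofness shows that the increments from $s$ to $s'$ satisfy
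$$(1-s)\Delta\alpha+s\Delta\beta\le0\le(1-s')\Delta\alpha+s'\Delta\beta .$$
So $\alpha$ is nonincreasing and $\beta$ is nondecreasing.

Both functions are continuous. Let $(\alpha^*,\beta^*)$ be a one-sided limit at $s$. Passing to the limit in the incentive constraints of nearby types gives
$$(1-s)\alpha^*+s\beta^*\ge(1-s)\alpha(s)+s\beta(s).\tag{3}$$
By strategyproofness, the report $\min\{J_i-\alpha^*,U_j-\beta^*\}$ earns a bundle with $J_i\ge\alpha^*$ and $U_j\ge\beta^*$. By (3) and Lemma 2(b), this is the bundle of type $s$. Hence $\alpha(s)\ge\alpha^*$ and $\beta(s)\ge\beta^*$. For $0<s<1$, (3) makes both inequalities equalities. At an endpoint, (3) gives one equality and monotonicity gives the other.

Let $\varphi(s)=\beta(s)-\theta-\eta/2-\kappa\alpha(s)$. By continuity there is a $t_j$ with
$$\varphi(t_j)\ge0\ \text{ if } t_j<1,\qquad\varphi(t_j)\le0\ \text{ if } t_j>0.\tag{4}$$
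Suppose some report earned a bundle that $W_j$ strictly prefers to the bundle of type $t_j$. By (4), it would have larger $J_i$ if $t_j<1$, and larger $U_j$ if $t_j>0$. Type $t_j$ would then gain by misreporting. So no such report exists, and Lemma 2(b) shows that replacing $W_j$ by type $t_j$ leaves the allocation unchanged.

After all the replacements we reach a profile $V(i,t)$ whose allocation satisfies (4) for every $j$. It remains to deduce (2). Write $z_j=(x,c)$.

If $t_j>0$, the upper bound in (2) follows because (1) gives $J_i(z_j)\le g(2w)\le g(4w)$.

If $t_j<1$, then $wx_j-c\ge\theta+\eta/2-\kappa c$, so $c\le2wx_j$. Since $c\ge f(x_j)$, we get $c\le4wx_j-f(x_j)\le g(4w)$. Thus $\kappa c\le\eta/2$ and $U_j(z_j)\ge\theta$. □

Proof of Theorem 2: Put $H=g(2w)$ and $\theta=2H/k$, and let $0<\eta<\theta/2$. For any allocation $z$, applying (1) to the users with $J_i(z_j)>0$ gives
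$$\sum_j\max\{J_i(z_j),0\}\le H.\tag{5}$$
For each $i\le k$, let $V^i$ be the profile from Lemma 3.

*Case 1: $U_i(F_i(V^i))\le\theta$ for every $i\le k$.* Apply Lemma 2(a) to $\{V^1,\dots,V^k\}$, with threshold $\theta$ for the first $k$ users and $0$ for the rest. Its second hypothesis follows from (2). Thus $F(V^i)=F(U)$ for all $i$, and the surplus at $U$ is at most $k\theta=2H$. Since $\mathrm{OPT}(U)=kg(w)$, the bound follows.

*Case 2: some $i\le k$ has $U_i(z_i)>\theta$, where $z=F(V^i)$.* Write $V=V^i$. By (2), every other $j\le k$ has
$$V_j(z_j)\le(1-t_j)J_i(z_j)+t_j(\theta+\eta).\tag{6}$$
Also $U_i\le J_i$ pointwise. So (5) bounds the surplus at $V$ by $H+k(\theta+\eta)$.

Suppose $t_j\le1/2$. Then $V_j\ge U_i$ pointwise, and envy-freeness gives
$$V_j(z_j)\ge V_j(z_i)\ge U_i(z_i)>\theta.$$
By (6), $J_i(z_j)>\theta-\eta$. User $i$ satisfies this inequality too. By (5), at most $H/(\theta-\eta)$ users do.

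At least $k-H/(\theta-\eta)$ users therefore have $t_j>1/2$. Giving each of them her own link yields a surplus of at least $g(w/2)$ apiece. Hence
$$\mathrm{eff}(F)\le\frac{H+k(\theta+\eta)}{\big(k-H/(\theta-\eta)\big)\,g(w/2)}.$$

One of the two cases holds for every $\eta$. Letting $\eta\to0$ proves the bound. For quadratic $f$ we have $g(p)=p^2/2$. For M/M/1 we have $g(p)=(\sqrt p-1)^2$ when $p\ge1$, and we let $w\to\infty$. □

### 4.2 Tightness

**Corollary 2** *For fixed $f$ and $m\ge n$, the best efficiency of an anonymous O-implementable rule on $\mathcal U$ is $\Theta(1/n)$. The static partition attains this order.*

Proof: Let $r^*$ be an optimal rate profile. Under the static partition, user $i$ can send $r_i^*/n$. By concavity she then gets at least $[v_i(r^*_i)-\Phi(r_i^*)]/n$. Since $\sum_i\Phi(r_i^*)\le\Phi(\sum_ir_i^*)$, the efficiency is at least $1/n$. Theorem 2 gives the upper bound. □

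### 4.3 Comparison with the Stackelberg Concept

Friedman and Shenker also consider the smaller Stackelberg undominated set $S^{D^\infty}$. It is obtained by arranging the players in tiers in all possible ways, and deleting dominated actions from the last tier to the first. If every player has a strictly dominant action, it contains only that profile. The choice between the two concepts changes the attainable efficiency by a factor of order $n/\log n$.

**Theorem 3** *For quadratic congestion and any $m$, there is a continuous, anonymous, work-conserving rule on $\mathcal L$ in which truthful reporting is strictly dominant and whose efficiency is at least $1/(2\ln(n+1))$.*

The rule applies the serial rule to each link separately. The estimate is a special case of Moulin's (2008) analysis, and we include a short proof.

Proof: Consider one link, with values $v_i$ and largest value $\bar v$. For $0\le p\le\bar v$, let $N(p)=|\{i:v_i\ge p\}|$ and $\rho(p)=\int_0^pdq/N(q)$. Give user $i$ the rate $\rho(v_i)$ and the congestion $\int_0^{v_i}p\,d\rho(p)$. This rule is continuous and anonymous.

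For a set $S$, the function $R_S(p)=\sum_{i\in S}\rho(\min\{p,v_i\})$ is at most $p$, with equality when $S$ contains everyone. The congestion of $S$ is $\int p\,dR_S\ge R_S(\bar v)^2/2$. This gives (1) and work conservation.

Reporting $v'$ earns
$$\int_0^{v'}\frac{v_i-p}{1+|\{j\ne i:v_j\ge p\}|}\,dp,$$
which is uniquely maximized at $v'=v_i$.

The surplus is $\int_0^{\bar v}N\rho\,dp$ and the optimum is $\bar v^2/2$. For $\bar v>0$, the Cauchy–Schwarz inequality gives
$$\frac{\bar v^2}4\le\int_{\bar v/2}^{\bar v}N\rho\,dp\ \cdot\ \ln\frac{\rho(\bar v)}{\rho(\bar v/2)}.$$
The last ratio is at most $n+1$, because $1\le N\le n$. Summing over links completes the proof. □

## 5 Recovering the Logarithmic Guarantee

In this section $f(x)=x^2/2$. Strict priority is inefficient because many users can each add a little load while gaining almost nothing. We add a delay that rises quickly at small rates. A user who still sends an appreciable amount must then be earning an appreciable surplus.

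Let $L=\ln(4n)$. Define $\psi(s)$ to be $0$ for $s\le1/(4n)$, to be $\ln(4ns)/L$ for $1/(4n)\le s\le1$, and to be $1$ for $s\ge1$.

**Definition 4** *Under throttled priority, a user who sends $x$ on a link where her predecessors send a total of $X$ incurs congestion*
$$T_X(x)=Xx+\frac{x^2}{2}+X\int_0^x\psi(y/X)\,dy$$
*on that link. The last term is zero when $X=0$.*

**Theorem 4** *For quadratic congestion and every $m$, throttled priority is regular and O-solvable, and its efficiency is at least $1/(8\ln(4n))$.*

Proof: Each congestion is at least its value under strict priority, so (1) holds. The function $T_X(x)$ is continuous and increasing in $x$, and its partial derivatives are locally bounded. This gives regularity. O-solvability follows as in Section 2.3.

Fix a quasilinear profile and the resulting rates $r$. Let $p_{il}$ be user $i$'s marginal congestion on link $l$. By concavity, $r_i$ maximizes $v_i(x)-p_i\cdot x$. Call this maximum $\sigma_i$, and note that $\sigma_i\ge0$.

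Let $Y_l$ be the total load on link $l$. Since $\psi\le1$, we have $p_{il}\le2Y_l$. Hence
$$\mathrm{OPT}\le\sum_i\sigma_i+\sum_lg(2Y_l)=\sum_i\sigma_i+2\sum_lY_l^2.\tag{7}$$

The actual surplus is $\sum_i\sigma_i$ plus one term $xT'_X(x)-T_X(x)$ for each user and link. Each term satisfies
$$xT_X'(x)-T_X(x)=\frac{x^2}2+\frac XL\Big(\min\{x,X\}-\frac X{4n}\Big)^+\ \ge\ \frac1L\Big(\frac{x^2}2+Xx-\frac{X^2}{4n}\Big).$$
The inequality is immediate for $x\le X$. For $x>X$ it reduces to $(L-1)x^2/2-Xx+X^2\ge0$, which holds because $L>2$.

On link $l$, the quantities $x^2/2+Xx$ sum to $Y_l^2/2$, and the quantities $X^2/(4n)$ sum to at most $Y_l^2/4$. So the surplus is at least $\sum_i\sigma_i+\sum_lY_l^2/(4L)$. Comparing with (7) proves the claim. □

The matching bound adapts the money-burning argument of Hartline and Roughgarden (2008).

**Theorem 5** *For quadratic congestion and any $m\ge1$, every strategyproof rule whose domain contains $\mathcal L$ has efficiency at most $13/\lfloor\log_2n\rfloor$.*

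Proof: Suppose the efficiency is $\lambda>0$. Let users value only link 1, with independent values $v_i$ such that $\Pr[v_i=s]=2^{-s-1}$ for $s=0,1,\dots$. Put $\bar v=\max_iv_i$. Let $x_i(v)$ be user $i$'s rate on link 1 and $u_i(v)$ her utility.

We have $u_i(0,v_{-i})\le0$. Strategyproofness gives $u_i(s,v_{-i})-u_i(s-1,v_{-i})\le x_i(s,v_{-i})$. Therefore, for every $v$,
$$\frac{\lambda\bar v^2}2\le\sum_i\sum_{s=1}^{v_i}x_i(s,v_{-i}).$$
Since $\Pr[v_i\ge s]=2\Pr[v_i=s]$, the right side has expectation $2E\big[\sum_{i:v_i\ge1}x_i(v)\big]$.

When $\bar v\ge1$ the surplus is nonnegative, so (1) bounds the load on link 1 by $2\bar v$. Thus $\lambda E[\bar v^2]\le8E[\bar v]$, and so $\lambda\le8/E[\bar v]$. Finally, $\bar v\ge\lfloor\log_2n\rfloor$ with probability at least $1-1/e$. □

**Corollary 3** *For quadratic congestion, the best efficiency of an O-implementable rule on $\mathcal U$ is $\Theta(1/\log n)$, uniformly in $m$.*

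## 6 Related Work

Moulin and Shenker (1992) characterize the serial rule by uniqueness of equilibrium among smooth anonymous methods for one good, and Shenker (1995) develops the queueing version. Friedman (2002) extends its strategic properties to fixed-path methods, where each agent still has a scalar demand. Leroux (2008) classifies two-agent sharing rules with a unique equilibrium. For several goods, Kolpin (1996) shows that extending the serial rule conflicts with additivity, and Téjédo and Truchon (2002) study extensions along paths. Theorem 1 concerns incentives with vector demands, and assumes neither additivity, symmetry nor differentiability.

The acyclicity argument in Step 2 goes back to Satterthwaite and Sonnenschein (1981). They show that smooth nonbossy strategyproof mechanisms are locally hierarchical, and they obtain a global hierarchy under a further assumption on who affects whom. Fair queueing shows that a local hierarchy need not be global. The new ingredient here is the dimension bound on ties, which makes it global when $m\ge2$.

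Halpern and Pass (2018) study the deletion procedure behind $O^\infty$ under the name of minimax domination. Lemma 1 uses the minimax punishments familiar from that work and from folk theorems. Lemma 2(b) is due to Friedman and Shenker, and Lemma 2(c) parallels Fleurbaey and Maniquet (1997).

The closest analogue of Theorem 2 is due to Ron (2024). She proves a $\min\{n,m\}$ barrier for deterministic auctions of indivisible items that are obviously strategyproof in the sense of Li (2017). Her result needs no anonymity and concerns welfare before payments. Ours concerns divisible resources, surplus net of congestion, and any number of rounds of deletion in an arbitrary normal form mechanism.

Sequential pricing with convex costs was studied by Blum et al. (2011) and by Huang and Kim (2015), and inequality (7) is the duality bound used in that literature. There the prices are transfers, whereas our added delays are lost. Logarithmic guarantees for surplus net of payments are known for truthful auctions (Hartline and Roughgarden 2008, Ezra et al. 2025). Theorem 4 attains this order with a deterministic O-solvable discipline in which users only choose rates.

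## 7 Open Questions

Hypothesis (ii) of Theorem 1 covers every solution concept that contains the Nash equilibria. Theorem 2 is specific to $O^\infty$, and Theorem 3 shows that it fails for $S^{D^\infty}$ on linear utilities. We do not know whether, on all of $\mathcal U$, anonymity and strict strategyproofness alone force efficiency $O(1/n)$ when $m\ge n$.

We have also not determined the best anonymous guarantee when $m$ is much smaller than $n$.

Finally, Theorem 4 uses quadratic congestion. With M/M/1 links, can a rule that is neither anonymous nor work-conserving be O-implemented with efficiency $\Omega(1/\log n)$ for every $m$?
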